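# A direct proof that the transition probabilities of stochastic compartmental models are computable by recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based inference for a discretely observed epidemic requires the transition probabilities of a compartmental model. Ho, Crawford and Suchard obtain them at polynomial cost by rewriting the model as a multivariate birth process. Their method rests on the theorem that, under a regularity condition, the transition probabilities of such a process are the unique solutions of the forward and backward equations. Their proof invokes Reuter's uniqueness criterion, and with it the theory of the minimal process. We give a two-step proof that starts from the definition and quotes no theorem on Markov processes. One finitely supported test function shows that the process cannot decrease. Its transition probabilities on any box are then the entries of a finite matrix exponential, which gives both systems of equations and their uniqueness at once. The complexity bound for compartmental models needs only the second step.

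## 1 Introduction

Compartmental models describe an epidemic by the number of individuals in each of several health states. Familiar examples are the susceptible-infectious-removed (SIR) model and its variants with a latent period (SEIR) or waning immunity (SIRS). When these numbers are recorded only at certain dates, the likelihood is a product of finite-time transition probabilities, which seldom have a usable closed form.

Ho, Crawford and Suchard (2016), henceforth HCS, compute these probabilities by counting the events of each type. The counts form a multivariate birth process. Two theorems support the method. Their Theorem 1 identifies the transition probabilities of a birth process as the unique solutions of the forward and backward equations. Their Theorem 2 deduces that a model with $N$ individuals and $d$ types of event can be solved at cost $\mathcal O(L\,\mathcal U^dN^d)$. Here $\mathcal U$ bounds the number of visits of an individual to a compartment, and $L$ is the number of terms in a numerical Laplace inversion.

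The difficulty in Theorem 1 is that infinitesimal rates do not always determine a process. A birth process may run off to infinity in finite time and then come back, and the rates do not record the return. The usual remedy is to construct a minimal process on the infinite state-space and prove that it never loses mass.

This paper proves both theorems without that construction, by excluding a return directly. Section 2 fixes notation and reviews earlier proofs. Section 3 proves the two theorems, numbered as in HCS, and Section 4 applies the second to the standard epidemic models. Section 5 explains where the saving comes from. Appendix A treats a degenerate reading of the regularity condition.

## 2 Stochastic compartmental models

We first describe the models and then list what the existing proofs depend on.

### 2.1 Notation and definition

Consider $N\ge1$ individuals distributed among $m$ compartments, and let the column vector $\mathbf Y(t)\in\mathbb N^m$ hold the compartment sizes. There are $d$ types of transition. Type $k$ moves one individual from compartment $i_k$ to compartment $j_k$. In state $\mathbf y$ it occurs at rate $\mu_{i_kj_k}(\mathbf y)$, which is zero if compartment $i_k$ is empty. Thus $\mathbf Y$ is a continuous-time Markov chain with finitely many states. The model parameters are fixed and omitted from the notation.

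We write $\mathbf e_k$ for the $k$th coordinate vector and $|\mathbf x|=\sum_kx_k$. Inequalities between vectors hold coordinatewise, and inequalities between functions hold pointwise.

### 2.2 Prerequisites of current approaches

The first approach is that of HCS, used also by Ho, Xu, Crawford, Minin and Suchard (2018). It applies the criterion of Reuter (1957): a conservative rate matrix $Q$ determines a unique process if $Qy=\zeta y$ has no nonzero solution with $0\le y\le1$, for some $\zeta>0$. Checking the criterion is a short calculation. The passage from the criterion to the conclusion is left to Reuter's paper. Reuter (1961) and Iglehart (1964) give regularity conditions for the larger class of competition processes.

A second approach is probabilistic. By the criterion of Dobrushin (1952), a chain does not explode when the reciprocals of its successive jump rates have a divergent sum almost surely. For a birth process this is immediate from the regularity condition. A third approach uses the Lyapunov criterion of Chen; see Chen (2015) for an account of all three criteria.

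Each of these criteria concerns the minimal process of Feller (1940). A complete proof along any of these lines must construct that process, show that it solves both systems of equations, and show that every other transition function with the same rates dominates it. It must also prove the criterion. Our proof uses none of these four results.

Several of our ingredients are known. Partial sums of reciprocal rates are the standard Lyapunov function for a pure birth process (Chen, 2015, Example 9). Confining a process to a set by test functions that approximate its indicator is a device from martingale problems (Ethier and Kurtz, 1986, Chapter 4). Jenkinson and Goutsias (2012) and Black and Ross (2015) exploit the triangular generator of the event counts, and Munsky and Khammash (2006) work with exponentials of finite blocks of a generator. Step 2 below is the textbook argument for finite chains. What we have not found elsewhere is Step 1. It cuts the test function off to a finite part of an orthant, and so obtains monotonicity from the semigroup identity alone.

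## 3 Evaluating transition probabilities

We treat general birth processes first and then specialize to the event counts of a compartmental model.

### 3.1 Multivariate birth process

**Definition 1.** Let $\lambda^{(k)}_{\mathbf x}\ge0$ for $\mathbf x\in\mathbb N^d$ and $1\le k\le d$, and put $q_{\mathbf x}=\sum_k\lambda^{(k)}_{\mathbf x}$. A *birth process* with these rates is specified by nonnegative matrices $P(t)=(P_{\mathbf x\mathbf y}(t))$, $t\ge0$, indexed by $\mathbb N^d$ and with row sums at most $1$. They satisfy $P(0)=I$ and $P(t+h)=P(t)P(h)$, and for each $\mathbf x$, as $h\downarrow0$,

$$
P_{\mathbf x,\mathbf x+\mathbf e_k}(h)=\lambda^{(k)}_{\mathbf x}h+o(h),\qquad P_{\mathbf x\mathbf x}(h)=1-q_{\mathbf x}h+o(h).\tag{1}
$$

The remaining entries of row $\mathbf x$ then sum to $o(h)$. We assume no uniformity in $\mathbf x$ and nothing about sample paths. Call the process *monotone* if $P_{\mathbf x\mathbf y}(t)=0$ unless $\mathbf x\le\mathbf y$. This property is not part of the definition.

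Let $\lambda_i=\max\{q_{\mathbf x}:|\mathbf x|=i\}$, and read $1/0$ as $\infty$.

**Assumption 1 (Regularity condition).** Every tail of the series $\sum_{i\ge1}1/\lambda_i$ diverges.

This is the condition $\sum_{i\ge1}1/\lambda_i=\infty$ of HCS, unless that series is infinite solely because finitely many $\lambda_i$ vanish. Appendix A settles that case.

**Theorem 1.** *Consider a birth process that satisfies Assumption 1, or is monotone, and let $\mathbf B\in\mathbb N^d$. Take terms indexed outside the box $\{\mathbf x:\mathbf 0\le\mathbf x\le\mathbf B\}$ to be zero.*

*(i) The functions $\{P_{\mathbf 0\mathbf x}(t)\}_{\mathbf x\le\mathbf B}$ form the unique solution of the forward equations*

$$
P'_{\mathbf 0\mathbf x}(t)=\sum_{k=1}^d\lambda^{(k)}_{\mathbf x-\mathbf e_k}P_{\mathbf 0,\mathbf x-\mathbf e_k}(t)-q_{\mathbf x}P_{\mathbf 0\mathbf x}(t),\qquad P_{\mathbf 0\mathbf x}(0)=1_{\{\mathbf x=\mathbf 0\}}.\tag{2}
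$$

*(ii) The functions $\{P_{\mathbf x\mathbf B}(t)\}_{\mathbf x\le\mathbf B}$ form the unique solution of the backward equations*

$$
P'_{\mathbf x\mathbf B}(t)=\sum_{k=1}^d\lambda^{(k)}_{\mathbf x}P_{\mathbf x+\mathbf e_k,\mathbf B}(t)-q_{\mathbf x}P_{\mathbf x\mathbf B}(t),\qquad P_{\mathbf x\mathbf B}(0)=1_{\{\mathbf x=\mathbf B\}}.\tag{3}
$$

*Proof.* **Step 1: Assumption 1 implies that the process is monotone.** Fix $\mathbf u\in\mathbb N^d$ and $t>0$. Choose weights $w_i\ge0$ with $\lambda_iw_i\le1$, only finitely many of them nonzero, and set

$$
g(\mathbf x)=1_{\{\mathbf x\ge\mathbf u\}}\sum_{i\ge|\mathbf x|}w_i .
$$

By Assumption 1, the weights can be chosen to make $g(\mathbf u)$ as large as we please.

If $g(\mathbf x)>0$, every birth from $\mathbf x$ lowers $g$ by exactly $w_{|\mathbf x|}$. Hence (1) gives

$$
[P(h)g](\mathbf x)=g(\mathbf x)-h\,q_{\mathbf x}w_{|\mathbf x|}+o(h)\ge g(\mathbf x)-h+o(h).
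$$

There are only finitely many such $\mathbf x$, and at every other point $P(h)g\ge0=g$. So, for all sufficiently small $h$,

$$
P(h)g\ge g-2h\quad\text{on all of }\mathbb N^d.\tag{4}
$$

Take $h=t/n$ with $n$ large. Since $P(h)$ is nonnegative with row sums at most $1$, applying (4) $n$ times gives $P(t)g\ge g-2t$. Also $g(\mathbf x)\le g(\mathbf u)1_{\{\mathbf x\ge\mathbf u\}}$, and therefore

$$
g(\mathbf u)\sum_{\mathbf x\ge\mathbf u}P_{\mathbf u\mathbf x}(t)\ge[P(t)g](\mathbf u)\ge g(\mathbf u)-2t .
$$

Dividing by $g(\mathbf u)$ and letting $g(\mathbf u)\to\infty$, we find $\sum_{\mathbf x\ge\mathbf u}P_{\mathbf u\mathbf x}(t)=1$. All other entries of row $\mathbf u$ must vanish.

**Step 2: a monotone process satisfies (i) and (ii).** Let $R(t)$ be the finite matrix $(P_{\mathbf x\mathbf y}(t))_{\mathbf x,\mathbf y\le\mathbf B}$. Only states $\mathbf z\le\mathbf y$ contribute to $\sum_{\mathbf z}P_{\mathbf x\mathbf z}(t)P_{\mathbf z\mathbf y}(h)$, so $R(t+h)=R(t)R(h)$. By (1), $R(h)=I+hQ+o(h)$, where $Q$ is the matrix indexed by the box with $Q_{\mathbf x\mathbf x}=-q_{\mathbf x}$, $Q_{\mathbf x,\mathbf x+\mathbf e_k}=\lambda^{(k)}_{\mathbf x}$ and zeros elsewhere. Thus

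$$
R(t)=\lim_{n\to\infty}R(t/n)^n=\lim_{n\to\infty}\Big(I+\frac{tQ+o(1)}{n}\Big)^n=e^{tQ}.\tag{5}
$$

For the last equality, expand by the binomial theorem. The $j$th term tends to $(tQ)^j/j!$ and has norm at most $C^j/j!$ for a constant $C$.

Now (2) is the system $p'=pQ$ for a row vector, and (3) is the system $p'=Qp$ for a column vector. Their unique solutions are $p(0)e^{tQ}$ and $e^{tQ}p(0)$, as one sees by differentiating $p(t)e^{-tQ}$ and $e^{-tQ}p(t)$. By (5), these solutions are row $\mathbf 0$ and column $\mathbf B$ of $R(t)$. ∎

Monotonicity shows that the terms omitted from (3) really are zero. Any two states lie in a common box, so (5) also shows that under Assumption 1 the rates determine all of $P(t)$. This is the statement for which HCS appeal to Reuter.

The recursion of HCS follows at once. For $\operatorname{Re}s>0$, let $f_{\mathbf x\mathbf y}(s)=\int_0^\infty e^{-st}P_{\mathbf x\mathbf y}(t)\,dt$.

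**Corollary 1.** *In the setting of Theorem 1, for $\mathbf x\le\mathbf B$,*

$$
\begin{aligned}
(s+q_{\mathbf x})f_{\mathbf 0\mathbf x}(s)&=1_{\{\mathbf x=\mathbf 0\}}+\sum_{k=1}^d\lambda^{(k)}_{\mathbf x-\mathbf e_k}f_{\mathbf 0,\mathbf x-\mathbf e_k}(s),\\
(s+q_{\mathbf x})f_{\mathbf x\mathbf B}(s)&=1_{\{\mathbf x=\mathbf B\}}+\sum_{k=1}^d\lambda^{(k)}_{\mathbf x}f_{\mathbf x+\mathbf e_k,\mathbf B}(s).
\end{aligned}\tag{6}
$$

*Proof.* Multiply (2) and (3) by $e^{-st}$ and integrate by parts. The boundary terms at infinity vanish because probabilities are bounded. ∎

To return to the time domain, HCS use the formula of Abate and Whitt (1992),

$$
P_{\mathbf x\mathbf y}(t)\approx\frac{e^{M/2}}{t}\Big[\frac12f_{\mathbf x\mathbf y}\Big(\frac{M}{2t}\Big)+\sum_{j\ge1}(-1)^j\operatorname{Re}f_{\mathbf x\mathbf y}\Big(\frac{M+2j\pi\mathrm i}{2t}\Big)\Big],\tag{7}
$$

whose error is at most $1/(e^M-1)$ for $M>0$. They sum the series by the acceleration method of Levin (1973).

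We keep their accounting. The parameter $L$ is the number of terms used to reach the desired accuracy, and combining those terms is charged $\mathcal O(L)$. Arithmetic operations and rate evaluations have unit cost, and $d$ and $m$ are fixed. As in HCS, no bound on $L$ is asserted.

**Corollary 2.** *In the setting of Theorem 1, both $\{P_{\mathbf 0\mathbf x}(t)\}_{\mathbf x\le\mathbf B}$ and $\{P_{\mathbf x\mathbf B}(t)\}_{\mathbf x\le\mathbf B}$ can be computed at cost $\mathcal O\big(L\prod_k(B_k+1)\big)$.*

*Proof.* Fix one of the $L$ values of $s$ in (7), and note that $s+q_{\mathbf x}\ne0$. Traverse the box in lexicographic order for the first line of (6), and in the reverse order for the second. Each right-hand side involves at most $d$ values, all already computed. Each point of the box therefore costs $\mathcal O(1)$ for each $s$, and a further $\mathcal O(L)$ in (7). ∎

### 3.2 Re-parameterization

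Start the compartmental process at $\mathbf Y(0)=\mathbf u$. Following HCS, let $X_k(t)$ count the transitions of type $k$ in $(0,t]$. Let $\mathcal A$ be the $m\times d$ matrix whose $k$th column is $\mathbf e_{j_k}-\mathbf e_{i_k}$.

**Lemma 1.** *We have $\mathbf Y(t)=\mathbf u+\mathcal A\mathbf X(t)$, and $\mathbf X$ is a monotone birth process. Its rates are $\lambda^{(k)}_{\mathbf x}=\mu_{i_kj_k}(\mathbf u+\mathcal A\mathbf x)$ when $\mathbf u+\mathcal A\mathbf x\ge\mathbf 0$, and zero otherwise.*

*Proof.* A transition of type $k$ adds $\mathbf e_k$ to $\mathbf X$ and $\mathcal A\mathbf e_k$ to $\mathbf Y$, which proves the identity. Given the past, the law of the future increments of $\mathbf X$ depends only on the current value of $\mathbf Y$, and hence only on that of $\mathbf X$. So $\mathbf X$ is a time-homogeneous Markov process. A finite chain makes two or more jumps in time $h$ with probability $\mathcal O(h^2)$, so (1) holds with the stated rates. States with $\mathbf u+\mathcal A\mathbf x\not\ge\mathbf 0$ are never reached, and we make them absorbing. Finally, counts cannot decrease. ∎

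**Assumption 2 (Finite loops).** During the observation interval $[0,t]$, no individual visits any one compartment more than $\mathcal U$ times.

**Theorem 2.** *Under Assumption 2, the probabilities $\Pr\{\mathbf Y(t)=\mathbf v\mid\mathbf Y(0)=\mathbf u\}$ can be computed for all $\mathbf v$ together at cost $\mathcal O(L\,\mathcal U^dN^d)$.*

*Proof.* Each transition of type $k$ begins a visit by one of the $N$ individuals to compartment $j_k$. Hence $\mathbf X(t)\le\mathbf B:=(\mathcal UN,\dots,\mathcal UN)$, and Lemma 1 gives

$$
\Pr\{\mathbf Y(t)=\mathbf v\mid\mathbf Y(0)=\mathbf u\}=\sum_{\mathbf x\le\mathbf B,\ \ \mathcal A\mathbf x=\mathbf v-\mathbf u}P_{\mathbf 0\mathbf x}(t).\tag{8}
$$

Because $\mathbf X$ is monotone, Corollary 2 supplies every summand at total cost $\mathcal O(L(\mathcal UN+1)^d)$. One further pass through the box adds each $P_{\mathbf 0\mathbf x}(t)$ to the total for $\mathbf v=\mathbf u+\mathcal A\mathbf x$. Since $\mathcal UN+1\le2\,\mathcal UN$, the bound follows. ∎

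This argument uses only Step 2 of the proof of Theorem 1, so no regularity condition has to be checked.

## 4 Compartmental models of infectious diseases

The bounds of HCS for the three standard models are special cases. The SIR model has $d=2$ and the SEIR model has $d=3$. In both, an individual never re-enters a compartment, so $\mathcal U=1$. The SIRS model has $d=3$ and contains a cycle.

**Corollary 3.** *The transition probabilities from a given state can be computed at cost $\mathcal O(LN^2)$ for the SIR model and $\mathcal O(LN^3)$ for the SEIR model. Under Assumption 2, the cost for the SIRS model is $\mathcal O(L\,\mathcal U^3N^3)$.*

For a model with a cycle, Assumption 2 is usually a truncation. Without it, the right-hand side of (8) equals $\Pr\{\mathbf Y(t)=\mathbf v,\ \mathbf X(t)\le\mathbf B\}$. The truncation error, summed over $\mathbf v$, is then exactly $1-\sum_{\mathbf x\le\mathbf B}P_{\mathbf 0\mathbf x}(t)$. This is the error certificate of Munsky and Khammash (2006).

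## 5 Discussion

The expansions (1) need not be uniform in the starting state, so in general they cannot be iterated from small times to a fixed time. Step 1 avoids this obstacle by asking only for a lower bound on a nonnegative function of finite support. On the support, uniformity is automatic. Off the support, the bound is trivial. Inequality (4) therefore holds everywhere and can be iterated, with no need for sample paths, an explosion time or an infinite system of equations.

The proof also isolates the role of the regularity condition, which is to forbid a return from infinity. When monotonicity is known in advance, as it is for event counts, Theorem 1 and the recursion (6) hold for arbitrary rates, including explosive ones.

## Appendix A: Levels with zero rate

Read literally with $1/0=\infty$, the condition $\sum_{i\ge1}1/\lambda_i=\infty$ holds as soon as $\lambda_r=0$ for a single $r\ge1$, whatever the later rates are. HCS assert monotonicity directly after their definition of a birth process. If it is taken as part of the definition, Theorem 1 covers this case in full. If it is not, then (i) remains true and (ii) can fail.

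To prove (i), let $|\mathbf u|\le r$ and run Step 1 with $w_r$ as the only nonzero weight. Then $g$ is $w_r$ times the indicator of $\{\mathbf x:\mathbf x\ge\mathbf u,\ |\mathbf x|\le r\}$. Letting $w_r\to\infty$ in $P(t)g\ge g-2t$ shows that row $\mathbf u$ of $P(t)$ is concentrated on this set. Step 2 now applies with the box replaced by $\{\mathbf x\le\mathbf B:|\mathbf x|\le r\}$, and gives (2) for $|\mathbf x|\le r$. For $|\mathbf x|>r$, both sides of (2) vanish. The solution is unique because (2) is a finite linear system.

For (ii), take $d=1$ and $\lambda_x=(x-1)^2$. Started from any $x\ge2$, the chain explodes in finite mean time. Restart it at $2$ after each explosion, as in Doob (1945). The resulting process satisfies Definition 1. It returns to $2$ infinitely often, so $\int_0^\infty P_{22}(t)\,dt=\infty$. However, (3) with $B=2$ would give $P_{22}(t)=e^{-t}$.
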